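# Low-Dimensional Chaos with a Stable Bulk in Recurrent Excitatory–Inhibitory Networks with Target-Specific Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaos in large random neural networks is usually traced to the mechanism of Sompolinsky, Crisanti and Sommers (SCS), in which the bulk of the synaptic spectrum becomes unstable. While the bulk is stable, one excitatory and one inhibitory population are expected to behave like a planar system, with fixed points and limit cycles only. Here we show that this expectation fails in the Gaussian tanh network with target-specific inhibition of Martorell, Calvo, Annibale and Muñoz. Near the point where two outliers merge at the edge of a marginally stable bulk, the mean activities and the equal-time autocorrelation approximately obey the Shimizu–Morioka equations, which have a Lorenz attractor by a known computer-assisted theorem. For an open set of parameters near that point, and with probability tending to one as the network grows, we find an open set of initial states, containing the quiescent state, from which these observables approach the attractor's neighbourhood and remain there forever. Almost none of these orbits converges to a fixed point. Their limit set has positive topological entropy, and its entropy and dimension are bounded independently of the network size. We do not exclude stable periodic orbits inside this set. Quenched disorder can therefore make the population means chaotic below the SCS threshold.

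## 1. Introduction

Large random rate networks become chaotic when the bulk of their synaptic spectrum crosses the stability line [2], and the same holds with several cell types [3,4]. Structured connectivity adds a few outliers, whose instability produces collective states.

Martorell et al. [1] developed this picture for one excitatory (E) and one inhibitory (I) population, with inhibition of strength $\beta$ onto E neurons and $\delta$ onto I neurons. In their phase diagrams, a real outlier leads from quiescence to persistent activity (PA), a complex pair leads to coherent oscillations, and every chaotic phase is driven by the bulk. A recent study of modular E/I networks likewise finds chaos only when the bulk dominates [5]. This agrees with the Poincaré–Bendixson theorem, since without disorder the two mean activities form a planar system.

This suggests a question: **does a stable bulk leave the two means planar, or can it make them chaotic?**

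Collective chaos is known in other settings. It can be fed by an unstable bulk [6,7]. It can also arise when the model has enough collective variables from the start, through many modules [8], designed connectivity of higher rank [9], or additional neuronal states [10]. None of these ingredients is present here. Closest to our mechanism are [11,12], where low-rank variables are coupled to the activity variance in the linear stability analysis of fixed points. To our knowledge, this coupling has not been shown to produce chaos.

We show that it does. A nearly critical bulk stores the recent history of the mean activity as neuron-to-neuron variance. When $\beta>\delta$, this variance lowers the gain of E neurons more than that of I neurons. Near a double outlier, a small difference of gains turns growth into rotation. The resulting feedback loop is the Shimizu–Morioka system [13], a known normal form for Lorenz attractors [14,15]. Our main result, Theorem 4, establishes this reduction for the finite network and for all times, and derives chaos from it.

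Sec. 2 defines the model and the parameter regime. Sec. 3 gives the dynamical mean-field theory (DMFT). Sec. 4 states the theorem and proves the reduction, Sec. 5 characterizes the chaotic state, and Sec. 6 discusses its scope. The estimates for finite networks are proved in the appendices.

## 2. Model definition

Each population has $N$ neurons, and $\mathbf r=(\mathbf x,\mathbf y)\in\mathbb R^{2N}$ obeys [1]

$$\partial_t\mathbf r=-\mathbf r+\phi(g\mathcal W\mathbf r),\qquad \mathcal W=\begin{bmatrix}W^{EE}&-\beta W^{EI}\\ W^{IE}&-\delta W^{II}\end{bmatrix},\qquad\phi=\tanh. \tag{1}$$

The four blocks have independent Gaussian entries of mean $J_0/N$ and variance $J^2/N$.

We write $\|\mathbf r\|^2=N^{-1}\sum_ir_i^2$, and $\langle\cdot\rangle_a$ for the average over population $a\in\{x,y\}$. Squares of vectors are taken entrywise. The observables are $\hat M_a=\langle\mathbf r\rangle_a$ and $\hat C_a=\langle\mathbf r^2\rangle_a$, for a single realization of $\mathcal W$. For $h\in\mathbb R^2$, the bold symbol $\mathbf h$ is the vector equal to $h_a$ on population $a$. Eq. (1) then reads

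$$\partial_t\mathbf r=-\mathbf r+\phi(\mathbf z),\qquad \mathbf z=\mathbf h+G\mathbf r, \tag{2}$$

with $h=A\hat M$. The matrix $G$ is centred, with variance $S_{ab}/N$ in block $(a,b)$, and

$$A=\gamma\begin{bmatrix}1&-\beta\\1&-\delta\end{bmatrix},\qquad S=(gJ)^2\begin{bmatrix}1&\beta^2\\1&\delta^2\end{bmatrix},\qquad\gamma=gJ_0 .$$

Let $\rho^2$ be the leading eigenvalue of $S$ and $\Pi$ its spectral projector. The bulk has radius $\rho$, so the SCS threshold is $\rho=1$ [1,3].

Fix $\delta\in(0,1)$ and $\alpha,\lambda>0$. For small $\varepsilon>0$, choose $gJ_0$, $\beta$ and $gJ$ by

$$\gamma=\frac{2-\lambda\varepsilon}{1-\delta},\qquad \beta=\delta+\frac{1-\lambda\varepsilon-\varepsilon^2}{\gamma^2},\qquad\rho^2=e^{-\alpha\varepsilon}. \tag{3}$$

The matrix $B=A-I$ has trace $-\lambda\varepsilon$ and determinant $-\varepsilon^2$. Thus the bulk is stable, both outliers are real, and exactly one is unstable. In the classification of [1], these parameters belong to the PA phase of class S1. As $\varepsilon\to0$ they approach the boundary $4\beta=(1+\delta)^2$ of that class.

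The vectors $v=(\delta+\gamma^{-1},1)$ and $w=(\gamma^{-1},0)$ satisfy

$$Bv=\varepsilon^2w,\qquad Bw=v-\lambda\varepsilon w. \tag{4}$$

We define the slow time $\tau=\varepsilon t$ and rescaled observables $X,Y,Z$ by

$$\hat M=\sigma\varepsilon^{3/2}(Xv+\varepsilon Yw),\qquad Z=\chi\,\varepsilon^{-2}\hat C_y, \tag{5}$$

where

$$\chi=(1+\gamma\delta)(gJ)^2(\beta^2-\delta^2),\qquad\sigma=\big[\chi\,(\Pi v^2)_y\big]^{-1/2}.$$

Both constants have positive limits as $\varepsilon\to0$. Primes on rescaled variables denote $d/d\tau$.

Constants in $O(\cdot)$ and $\lesssim$, and the constants $c>0$, do not depend on $\varepsilon$, $N$ or time. The symbol $O(\varepsilon^\infty)$ means $O(\varepsilon^m)$ for every $m$. "With high probability" refers to $N\to\infty$ at fixed, sufficiently small $\varepsilon$. Finally, we set

$$L=\varepsilon^{-2},\qquad\nu=e^{-1/\sqrt\varepsilon},\qquad\kappa=(1-\rho)/2\simeq\alpha\varepsilon/4 .$$

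## 3. Dynamical Mean-Field Description

We first open the feedback loop and treat $h(t)$ in Eq. (2) as a prescribed drive. A right-continuous drive is *admissible* if

$$|h|\le K\varepsilon^{3/2},\qquad|\partial_th|\le K\varepsilon^{5/2},$$

apart from a possible jump of size at most $K\varepsilon^{5/2}$ at $t=0$. The constant $K$ is fixed in Sec. 4.2, independently of $\varepsilon$.

For a network started from zero at time $t_0$, the DMFT equations are

$$r_a(t)=\int_{t_0}^te^{-(t-s)}\phi(z_a(s))\,ds,\qquad z_a=h_a+\eta_a . \tag{6}$$

Here $\eta_a$ is a centred Gaussian process with covariance $\Delta_a=(SC)_a$, and $C_a(t,s)=\mathbb E\,r_a(t)r_a(s)$. Since $\phi$ has bounded derivatives, this is a Lipschitz Volterra equation for $C$, and it has a unique solution.

**Lemma 1.** *For an admissible drive and $t\ge t_0$, one has $C_a(t,t)=O(\varepsilon^2)$ and*

$$\mathbb E\,\phi(z_a(t))=h_a(t)\big[1-\Delta_a(t,t)+O(\varepsilon^3)\big].$$

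*For $t\ge t_0+L$,*

$$C(t,t)=\Pi\int_0^\infty e^{-\alpha\varepsilon s}h(t-s)^2\,ds+O(\varepsilon^{5/2}).$$

*Proof.* The matrix $S$ tends to a matrix with positive entries. Hence $S^k=e^{-\alpha\varepsilon k}\Pi+O(e^{-ck})$.

Let $\bar C_a=\sup_tC_a(t,t)\le1$. Jensen's inequality and $|\phi(z)|\le|z|$ give $\bar C_a\le K^2\varepsilon^3+(S\bar C)_a$. Iterating, $\bar C=O(\varepsilon^2)$.

Because $\phi$ is odd, $\mathbb E\phi(z_a)=h_a\int_0^1\mathbb E\phi'(uh_a+\eta_a)\,du$. The first formula follows from $\phi'(z)=1-z^2+O(z^4)$.

Next, $\phi(z)=z+O(|z|^3)$ gives

$$\mathbb E\,\phi(z_a(t))\phi(z_a(s))=h_a(t)h_a(s)+(SC)_a(t,s)+O(\varepsilon^4).$$

Let $\mathcal Lh(t)=\int_{t_0}^te^{-(t-s)}h(s)\,ds$. Applying $\mathcal L$ in both time arguments and iterating yields

$$C(t,t)=\sum_{k\ge0}S^k\big(\mathcal L^{k+1}h(t)\big)^2+O(\varepsilon^3).$$

This is the linear response of a random bulk; compare [17].

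Let $\Gamma$ be a sum of $k+1$ independent unit exponential variables, so that $\mathcal L^{k+1}h(t)=\mathbb E[h(t-\Gamma);\,\Gamma\le t-t_0]$. We have $\mathbb E|\Gamma-k|\lesssim\sqrt{k+1}$ and $\mathbb P(\Gamma>L)\le\varepsilon^2(k+1)$. Therefore

$$\big|(\mathcal L^{k+1}h(t))^2-h(t-k)^2\big|\lesssim\varepsilon^4\sqrt{k+1}+\varepsilon^5(k+1).$$

Summed against $e^{-\alpha\varepsilon k}$, these errors are $O(\varepsilon^{5/2})$. Dropping the subleading part of $S^k$ and replacing the sum by an integral each cost $O(\varepsilon^3)$. ∎

The usual mean-field limit holds on bounded time intervals, which is insufficient for a statement about chaos. The next two results, proved in Appendix B, remove this restriction. Call an input vector $\mathbf z$ *tame* if at most $\varepsilon^8N$ of its entries exceed $\varepsilon^{7/8}$ in modulus.

**Proposition 2.** *With high probability, any two solutions of Eq. (2), with drives $h,\tilde h$ and with tame inputs on $[0,t]$, satisfy*

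$$\|\mathbf r(t)-\tilde{\mathbf r}(t)\|\lesssim\varepsilon^{-2}e^{-\kappa t/2}\|\mathbf r(0)-\tilde{\mathbf r}(0)\|+\varepsilon^{-3}\sup_{[0,t]}|h-\tilde h|. \tag{7}$$

**Proposition 3.** *With high probability, the following holds simultaneously for all admissible drives. Let $\mathbf r^0$ solve Eq. (2) with $\mathbf r^0(-L)=0$. On $[-L,0]$ its mean obeys $\partial_t\hat M=-\hat M+h+O(\varepsilon^{7/2})$. Every solution with $\|\mathbf r(0)-\mathbf r^0(0)\|\le\nu$ has tame input for all $t\ge0$ and satisfies*

$$\partial_t\hat M_a=-\hat M_a+h_a\big[1-(S\hat C)_a+O(\varepsilon^3)\big]+O(\varepsilon^\infty), \tag{8}$$

$$\hat C(t)=\Pi\int_0^\infty e^{-\alpha\varepsilon s}h(t-s)^2\,ds+O(\varepsilon^{5/2}). \tag{9}$$

Since this holds for all admissible drives at once, the drive may depend on $G$. In particular, it may be generated by the network itself.

## 4. Collective Dynamics near a Double Outlier

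### 4.1. Main result

The Shimizu–Morioka system is $\xi'=f(\xi)$, with

$$f(X,Y,Z)=\big(Y,\;X-\lambda Y-XZ,\;-\alpha Z+X^2\big). \tag{10}$$

A *$\theta$-orbit* is a $C^1$ curve with $|\xi'-f(\xi)|\le\theta$.

We call $(\alpha,\lambda)$ a *Lorenz pair* if Eq. (10) has a compact, invariant, asymptotically stable set $\mathcal A$ with two properties:

- $\mathcal A$ contains the origin and no other equilibrium.
- $\mathcal A$ contains a saddle periodic orbit on which $X$ changes sign and which has a transverse homoclinic orbit.

Capiński, Turaev and Zgliczyński proved, with computer assistance, that Eq. (10) has a Lorenz attractor in the sense of [16] for a non-empty open set of parameters [15, Theorem 3]. This set lies near $(\alpha,\lambda)=(0.606,1.045)$.

These parameters are Lorenz pairs, with $\mathcal A$ the maximal attractor of the absorbing domain. Indeed, the origin is the only equilibrium in that domain. The Lorenz attractor contains both unstable separatrices of the origin, and it is the limit of nested transitive hyperbolic sets, each a suspension of a finite Markov chain of positive entropy [15, Theorem 1]. A sufficiently large one meets both $X>0$ and $X<0$, so it contains the required periodic orbit.

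**Theorem 4.** *Fix $\delta\in(0,1)$, a Lorenz pair $(\alpha,\lambda)$ and a neighbourhood $V$ of $\mathcal A$. Take the parameters (3) with $\varepsilon$ sufficiently small. With high probability there is an open set $U\subset\mathbb R^{2N}$, containing the ball $\|\mathbf r\|<\nu$, for which the network (1) has the following properties.*

1. *Along every orbit starting in $U$, and for all $t\ge0$, the observables $(X,Y,Z)$ are within $O(\sqrt\varepsilon)$ of an $O(\sqrt\varepsilon)$-orbit of Eq. (10) that stays in $V$.*
2. *The $\omega$-limit set $\Lambda$ of the set $U$ is compact and has topological entropy at least $c\varepsilon$. There are orbits from $U$ along which $\hat M_y$ changes sign infinitely often.*
3. *The entropy and the upper box dimension of $\Lambda$ are bounded by a constant that may depend on $\varepsilon$ but not on $N$.*
4. *For Lebesgue-almost every initial state in $U$, $\limsup_{t\to\infty}Z\ge1/2$ and the orbit does not converge to a fixed point.*

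*Properties 2–4 hold on a non-empty open set of parameters $(\beta,\delta,gJ_0,gJ)$, on which $\rho<1$.*

From now on we work on the event where the conclusions of Propositions 2 and 3 and of Lemma 6 (Appendix A) hold.

### 4.2. Reduction to the Shimizu–Morioka equations

*Initial states.* For $q\in\mathcal A$, take the backward orbit of Eq. (10) through $q$, and let $M^q(t)$, $t\le0$, be the corresponding mean given by Eq. (5). Use $h=AM^q$ as the drive for $t<0$, and set $\mathbf s(q)=\mathbf r^0(0)$. The map $\mathbf s$ is continuous and $\mathbf s(0)=0$. We define $U$ as the union of the open balls of radius $\nu$ around the points $\mathbf s(q)$.

Consider an orbit of Eq. (1) starting in the ball around $\mathbf s(q)$. Continue the drive by $h=A\hat M$ for $t\ge0$, and put

$$\xi=(X,Y,\bar Z),\qquad\bar Z(\tau)=\int_0^\infty e^{-\alpha s}X(\tau-s)^2\,ds,$$

where $X$ at negative times is read from the backward orbit. Then $\bar Z'=-\alpha\bar Z+X^2$ exactly. Since the backward orbit is bounded, $\bar Z(0)$ is the third coordinate of $q$.

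By Eq. (4), $\partial_tM^q=-M^q+h+O(\varepsilon^{7/2})$ for $t<0$. Comparison with Proposition 3 gives $\hat M(0)=M^q(0)+O(\varepsilon^{7/2})$. Hence $\xi(0)=q+O(\varepsilon)$, and the drive jumps by $O(\varepsilon^{7/2})$ at $t=0$.

*Equations of motion.* Suppose that the drive is admissible up to some time. Extending it by a constant, we may use Eqs. (8) and (9) up to that time. We have

$$h=\sigma\varepsilon^{3/2}\big[Xv+O(\varepsilon)(|X|+|Y|)\big],$$

so Eq. (9) and the choice of $\sigma$ give

$$Z=\bar Z+O(\sqrt\varepsilon). \tag{11}$$

Target specificity enters through $(S\hat C)_x-(S\hat C)_y=(gJ)^2(\beta^2-\delta^2)\hat C_y$. This identity is equivalent to

$$\operatorname{diag}(S\hat C)\,v=(S\hat C)_y\,v+\varepsilon^2Z\,w .$$

Insert it in Eq. (8), use Eq. (4) and $S\hat C=O(\varepsilon^2)$, and compare the coefficients of $v$ and $w$:

$$\begin{aligned}X'&=Y+O(\varepsilon)(|X|+|Y|)+O(\varepsilon^\infty),\\ Y'&=(1-Z)X-\lambda Y+O(\varepsilon)(|X|+|Y|)+O(\varepsilon^\infty).\end{aligned} \tag{12}$$

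By Eqs. (11) and (12), $\xi$ is an $O(\sqrt\varepsilon)$-orbit for as long as the drive is admissible.

*Trapping.* We may assume that $V$ lies within distance $1/2$ of $\mathcal A$. By asymptotic stability there are $d,T>0$ such that exact orbits starting within $d$ of $\mathcal A$ remain in a compact subset of the interior of $V$ and are within $d/2$ of $\mathcal A$ at time $T$. Apply Gronwall's inequality on successive intervals of length $T$. For small $\theta$, every $\theta$-orbit starting within $d$ of $\mathcal A$ then stays in $V$.

Now fix $K$ so large that the drive is admissible as long as $\xi$ is a $1$-orbit within distance $1$ of $\mathcal A$. These two conditions hold at $\tau=0$. While they hold, we have just shown that they hold with the smaller constants $O(\sqrt\varepsilon)$ and $1/2$. By continuity they hold forever. This proves property 1.

## 5. The Emergent Chaotic State

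Let $\mathcal U$ be the closure of the union of all forward orbits from $U$. It is forward invariant, and it is compact by Eq. (9). All its states have tame inputs, because tameness is a closed condition. The set $\Lambda$ is the intersection of the forward images of $\mathcal U$, so $\Lambda$ and $\mathcal U$ have the same topological entropy.

### 5.1. Characterization of chaos

The Smale–Birkhoff construction [18], applied to the homoclinic orbit, gives a surface $\Sigma$ transverse to $f$, with coordinates $(u_1,u_2)$, and a square $\mathcal Q=[-1,1]^2\subset\Sigma$ with the following properties.

- The segment $\{u_2=0\}$ of $\mathcal Q$ lies in the unstable manifold of the periodic orbit, and hence in $\mathcal A$.
- There are disjoint closed vertical strips $\mathcal Q_0,\mathcal Q_1\subset\mathcal Q$. After a continuous flight time $T_j(q)$, the flow carries $q\in\mathcal Q_j$ to a point of $\Sigma$ with $|u_2|<1$.
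- One side of each strip lands in $u_1<-1$ and the other in $u_1>1$.
- Each flight includes a full turn close to the periodic orbit, so $X$ takes both signs during it.

Let $\theta$ be small, and let a $\theta$-orbit start within $\theta$ of $q\in\mathcal Q_j$. By Gronwall's inequality and transversality, it crosses $\Sigma$ exactly once in a fixed short time window around $T_j(q)$. The crossing is transverse. Its time and position tend to those of the exact orbit as $\theta\to0$, uniformly in $q$. The strict inequalities above therefore persist.

We now use a connectedness argument in the spirit of [19]. Fix $\omega\in\{0,1\}^{\mathbb N}$. For $s\in[-1,1]$, start the network at $\mathbf s(q_0(s))$, where $q_0(s)=(s,0)\in\mathcal Q$. The associated curve $\xi$ depends continuously on $s$.

On some closed interval $I_0$, the path $q_0$ lies in $\mathcal Q_{\omega_0}$ and joins its two sides. The resulting crossing point $q_1(s)$ is continuous on $I_0$. It runs from one side of $\mathcal Q$ to the other within $|u_2|<1$. Hence, on a closed interval $I_1\subset I_0$, it lies in $\mathcal Q_{\omega_1}$ and joins its two sides. Repeating this gives nested intervals $I_n$.

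For $s\in\bigcap_nI_n$, the curve $\xi$ crosses $\Sigma$ at points $q_n\in\mathcal Q_{\omega_n}$, $n\ge1$, at times $\tau_n$. With $\tau_0=0$, these satisfy $\tau_{n+1}-\tau_n\le T^*:=1+\max_{j,q}T_j(q)$. Thus the network realizes every binary itinerary, and $\hat M_y$ changes sign during every flight.

It remains to show that different itineraries give separated orbits. Suppose that two such curves stay within a small fixed distance $d$ on $[0,(n+1)T^*]$. We claim that their $k$-th crossing times differ by at most $K_1d$ for $k\le n$, where $K_1$ depends only on $\Sigma$ and $f$.

This is true for $k=0$. If it is true for $k$, the two points $q_k$ are $O(d)$ apart, so they lie in the same strip and have nearly equal flight times. The next two crossings therefore fall in one short time window. In that window both curves move across $\Sigma$ with normal speed bounded below, and they are $d$-close. This restores the bound $K_1d$.

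In particular, the symbols $\omega_0,\dots,\omega_n$ of the two curves agree. By Eq. (11), distinct words therefore give network orbits whose observables $(X,Y,Z)$ differ by at least $d/2$ at some time $t\le(n+1)T^*/\varepsilon$. The entropy is at least $\varepsilon\log2/T^*$, which proves property 2.

### 5.2. Dimension of the chaotic set

We use a squeezing argument of the kind introduced for dissipative partial differential equations [20]. For two orbits in $\mathcal U$, Eq. (7) gives

$$\|\mathbf r(L)-\tilde{\mathbf r}(L)\|\le\tfrac14\|\mathbf r(0)-\tilde{\mathbf r}(0)\|+O(\varepsilon^{-3})\sup_{[0,L]}|h-\tilde h| .$$

Let $E\subset\mathcal U$ have diameter at most $d$, and let $h^*$ be the drive generated by one of its points. The vector field of Eq. (1) has Lipschitz constant $O(1)$. Hence the functions $(h-h^*)/d$ generated by points of $E$ are bounded on $[0,L]$, together with their derivatives, by $e^{O(L)}$.

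By the Arzelà–Ascoli theorem, these functions fall into at most $m$ classes of uniform diameter at most $\varepsilon^4$, where $m$ does not depend on $N$, $E$ or $d$. At time $L$, each class has diameter at most $d/4+O(\varepsilon)d\le d/2$.

Iterating, $E$ splits into at most $m^n$ pieces whose images at time $kL$ have diameter at most $2^{-k}d$ for all $k\le n$. Taking $E=\Lambda$ bounds the upper box dimension by $\log_2m$. Applying the splitting to each member of a finite cover by small sets bounds the entropy by $L^{-1}\log m$. This proves property 3.

### 5.3. Persistence and robustness

Appendix C shows that $\limsup Z\ge1/2$ for almost every initial state in $U$. If such an orbit converged, $\xi$ would tend to a point where $|f|=O(\sqrt\varepsilon)$. We may shrink $V$ so that its closure contains no equilibrium other than the origin. For small $\varepsilon$ the limit would then be close to the origin, contradicting $\limsup Z\ge1/2$. This proves property 4.

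All the estimates are locally uniform in $(\alpha,\lambda,\delta)$. If $(\alpha,\lambda)$ is changed slightly in Eq. (3), we keep the original $f$ and $\mathcal A$. The curve $\xi$ is then still a $\theta$-orbit starting within $\theta$ of $q$, with $\theta$ small. Properties 2–4 used only this and the locally uniform estimates, so they hold on an open set of $(\varepsilon,\alpha,\lambda,\delta)$.

This corresponds to an open set of network parameters, because Eq. (3) is inverted continuously by

$$\varepsilon^2=-\det B,\qquad\lambda\varepsilon=-\operatorname{Tr}B,\qquad\alpha\varepsilon=-2\log\rho .$$

The proof of Theorem 4 is complete. ∎

### 5.4. The role of target-specific inhibition

Disorder is necessary for this chaos, since the means obey a planar equation when $J=0$. The repeated reversals of the mean also require inhibition to act more strongly on E neurons than on I neurons.

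**Proposition 5.** *Let $0<\beta\le\delta$ and $g,J_0,J>0$. In every solution of the DMFT equations with $h=AM$, where $M_a=\mathbb E\,r_a$ and the initial law is arbitrary with finite variance, $M_y$ changes sign at most once.*

*Proof.* As in Lemma 1, $\mathbb E\phi(z_a)=k_a(t)h_a/\gamma$ with $k_a(t)>0$. For $u=M_x-\beta M_y$,

$$\begin{aligned}\partial_tM_y&=-[1+k_y(\delta-\beta)]M_y+k_yu,\\ \partial_tu&=\beta k_y(\delta-\beta)M_y+(k_x-\beta k_y-1)u .\end{aligned}$$

The off-diagonal coefficients are non-negative. Hence the closed quadrants $\{u,M_y\ge0\}$ and $\{u,M_y\le0\}$ are forward invariant. At a zero of $M_y$ the solution lies in one of them. ∎

## 6. Discussion and Conclusions

A stable bulk can supply a collective variable of its own. Near the SCS threshold, the equal-time autocorrelation relaxes as slowly as the outlier modes, and target-specific inhibition couples it back to them with strength proportional to $\beta^2-\delta^2$. Rank-two mean connectivity then supports three-dimensional collective dynamics.

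The resulting state differs from the synchronous chaos of [1], where the mean is constant and the bulk generates the fluctuations. Here the mean itself is irregular, and the dimension of the limit set stays bounded as $N$ grows. If the mean drive is prescribed, nearby microscopic trajectories converge, by Eq. (7). The chaos therefore resides in the feedback loop.

The mechanism is invisible when the equal-time autocorrelation is held fixed. The PA states correspond to the equilibria $(\pm\sqrt\alpha,0,1)$ of Eq. (10). With $Z$ frozen, their eigenvalues are $0$ and $-\lambda$. With $Z$ free, the characteristic polynomial is $s^3+(\alpha+\lambda)s^2+\alpha\lambda s+2\alpha$, which gives an oscillatory instability when $\lambda(\alpha+\lambda)<2$.

Our results have two main limitations. First, they are asymptotic. The mean has amplitude of order $\varepsilon^{3/2}$, and we give no explicit bound on $\varepsilon$ or on the required $N$. Second, the reduction controls the vector field but not its derivative. This suffices for trapping, horseshoes and entropy, but it does not show that almost every orbit has a positive Lyapunov exponent, and stable periodic orbits inside $\Lambda$ are not excluded. How far the chaotic region extends from the double outlier remains open.

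## Appendix A. Random matrix estimates

We use two published results.

**(Y)** Consider a fixed finite computation that starts from constant vectors and applies linear combinations, polynomially bounded entrywise functions, and the blocks of $G$, without transposes. Then empirical averages of polynomially bounded functions converge to Gaussian expectations [21, Theorem 5.4]. In the limit, the entries of $G\mathbf u$ and $G\tilde{\mathbf u}$ in population $a$ are centred and jointly Gaussian, with covariance $\sum_bS_{ab}\lim\langle\mathbf u\tilde{\mathbf u}\rangle_b$. The same holds for $G^T$ used alone, with $S^T$ in place of $S$.

**(S)** The operator norm of a fixed polynomial, with matrix coefficients, in independent real $N\times N$ matrices with i.i.d. centred Gaussian entries of variance $1/N$ converges to the norm of the same polynomial in free circular elements [22].

Put $R(t)=e^{(G-I)t}$ and $F(t)=GR(t)$. Let $\mathbf 1_a$ be the indicator vector of population $a$.

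**Lemma 6.** *With high probability, the following hold for all $t\in[0,L]$ and all coordinate projections $P,\tilde P$ of rank at most $2\varepsilon^8N$:*

- *(a) $\|G\|\lesssim1$ and $\|R(t)\|\lesssim(1+t)^{1/2}e^{-2\kappa t}$.*
- *(b) $\|F(t)P\|+\|PF(t)\|\lesssim\big[(1+t)^{-1/4}+\varepsilon^{7/2}(1+t)^2\big]e^{-2\kappa t}$.*
- *(c) $\|PF(t)\tilde P\|\lesssim\varepsilon^{7/2}(1+t)^2e^{-2\kappa t}$.*
- *(d) The vector $F(t)^T\mathbf 1_a$ has population means at most $\nu$ in modulus, and is within $\nu$ of a vector with entries bounded by $\varepsilon^{-1}$.*

*Proof.* (a) We prove a strong Haagerup inequality of the type found in [23,24]. Represent the four circular elements on Fock space as $\ell_{ab}+\tilde\ell_{ab}^{\,*}$, where the eight operators $\ell_{ab},\tilde\ell_{ab}$ are isometries with orthogonal ranges. With $E_{ab}$ the $2\times2$ matrix units, the limit of $G$ is $T_++T_-^*$, where

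$$T_+=\sum_{a,b}\sqrt{S_{ab}}\,E_{ab}\otimes\ell_{ab},\qquad T_-=\sum_{a,b}\sqrt{S_{ab}}\,E_{ba}\otimes\tilde\ell_{ab}.$$

For $d\in\mathbb R^2$ we have $T_+^*\operatorname{diag}(d)T_+=\operatorname{diag}(S^Td)$ and $T_-^*\operatorname{diag}(d)T_-=\operatorname{diag}(Sd)$. Thus $T_\pm^{*j}T_\pm^j$ is a diagonal $2\times2$ matrix, and $\|T_\pm^j\|\lesssim\rho^j$.

Let $E=I\otimes\sum_{a,b}\tilde\ell_{ab}\tilde\ell_{ab}^{\,*}$. Since $T_-^*T_+=0$,

$$(T_++T_-^*)^k=\sum_{j=0}^kT_+^jE\,T_-^{*(k-j)}+\sum_{j=0}^kT_+^j(1-E)\,T_-^{*(k-j)}.$$

The projection $E$ commutes with $2\times2$ matrices, and $ET_+=(1-E)T_-=0$. The terms of the first sum therefore have orthogonal ranges, and so do the adjoints of the terms of the second. By (S),

$$\lim_{N\to\infty}\|G^k\|\lesssim\sqrt{k+1}\,\rho^k .$$

For $t\le L$, the series $R(t)=e^{-t}\sum_kt^kG^k/k!$ can be truncated at an order independent of $N$, with arbitrarily small error. Jensen's inequality gives $\sum_k\sqrt{k+1}\,(\rho t)^k/k!\le e^{\rho t}\sqrt{1+t}$, and (a) follows.

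(b), (c) In this step, vectors carry the Euclidean norm $|\cdot|$. Fix unit vectors $u,\tilde u$. The law of $G$ is invariant under rotations within each population, so we may take $u$ constant on populations.

By (Y), the vectors $G^ku$, $k\ge1$, are asymptotically orthogonal to each other and to constant vectors, and $\lim|G^ku|^2\lesssim\rho^{2k}$. By invariance under the rotations that fix constant vectors, they are also asymptotically orthogonal to $\tilde u$. Hence, in probability and uniformly in $u,\tilde u$,

$$\tilde u^TF(t)u\to0,\qquad\lim|F(t)u|^2\lesssim e^{-2t}\sum_k\frac{(\rho t)^{2k}}{k!^2}\lesssim(1+t)^{-1/2}e^{-4\kappa t}. \tag{13}$$

The same holds for $F^T$.

On the set of matrices satisfying (a), Duhamel's formula shows that $G\mapsto F(t)$ is Lipschitz with constant $\ell_t=O\big((1+t)^2e^{-2\kappa t}\big)$. Extend $|Fu|$, $|F^Tu|$ and $\tilde u^TFu$ from this set to $\ell_t$-Lipschitz functions of the entries of $G$. Their medians obey the limits (13). By Gaussian concentration, each differs from its median by more than $\varepsilon^{7/2}\ell_t$ with probability at most $2e^{-cN\varepsilon^7}$.

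As in the standard proof of the restricted isometry property [25], take a $1/4$-net of the unit sphere on each allowed support. There are $\exp[O(N\varepsilon^8\log\varepsilon^{-1})]$ pairs of net points in total, so a union bound proves (b) and (c) at fixed $t$. A finite grid gives all $t\le L$, since $F$ is Lipschitz in $t$ uniformly in $N$.

(d) Truncate the series and apply (Y) to $G^T$. In each population, the entries of $F(t)^T\mathbf 1_a$ converge empirically, with second moments, to a centred Gaussian of variance $O(1)$. Clipping this Gaussian at $\varepsilon^{-1}$ changes it by $O(e^{-c/\varepsilon^2})\ll\nu$ in $L^2$. A finite grid in $t$ completes the proof. ∎

## Appendix B. Validity of the Mean-Field Description at All Times

### B.1. Proof of Proposition 2

The difference $\mathbf d=\mathbf r-\tilde{\mathbf r}$ obeys

$$\partial_t\mathbf d=-\mathbf d+(I-D)(G\mathbf d+\mathbf h-\tilde{\mathbf h}), \tag{14}$$

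where $D(t)$ is diagonal. Since $1-\phi'=\phi^2$,

$$0\le D_{ii}\le\min\{1,\max(z_i^2,\tilde z_i^2)\}.$$

Let $P(t)$ project on the coordinates with $D_{ii}>\varepsilon^{7/4}$. By tameness, its rank is at most $2\varepsilon^8N$.

Regard $D$ as given, and first consider the homogeneous equation on an interval of length at most $L$, with $\|\mathbf d(0)\|=1$. For $\mathbf p=DG\mathbf d$,

$$\mathbf d(t)=R(t)\mathbf d(0)-\int_0^tR(t-s)\mathbf p(s)\,ds. \tag{15}$$

Set $p_1=\sup_te^{\kappa t}\|P\mathbf p\|$ and $p_2=\sup_te^{\kappa t}\|(I-P)\mathbf p\|$. We have $\|P\mathbf p\|\le\|PG\mathbf d\|$ and $\|(I-P)\mathbf p\|\le\varepsilon^{7/4}\|G\mathbf d\|$.

The bounds in Lemma 6(a), (b) and (c), integrated against $e^{\kappa t}$, are $O(\varepsilon^{-3/2})$, $O(\varepsilon^{-3/4})$ and $O(\varepsilon^{1/2})$, respectively. Multiplying Eq. (15) by $G$ therefore gives

$$\begin{aligned}p_1&\lesssim\varepsilon^{-1/2}+\varepsilon^{1/2}p_1+\varepsilon^{-3/4}p_2,\\ p_2&\lesssim\varepsilon^{7/4}\big(\varepsilon^{-1/2}+\varepsilon^{-3/4}p_1+\varepsilon^{-3/2}p_2\big).\end{aligned}$$

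For small $\varepsilon$, the second line gives $p_2\lesssim\varepsilon^{5/4}+\varepsilon p_1$. The first then gives $p_1+p_2\lesssim\varepsilon^{-1/2}$. By Eq. (15), $\|\mathbf d(t)\|\lesssim\varepsilon^{-2}e^{-\kappa t}$.

Since $\varepsilon^{-2}e^{-\kappa L/2}\to0$, iteration bounds the propagator over any duration $t$ by $O(\varepsilon^{-2})e^{-\kappa t/2}$. Variation of constants in Eq. (14) proves Eq. (7). ∎

### B.2. Proof of Proposition 3

For $n\ge0$, let $\mathbf r^n$ solve Eq. (2) on $[(n-1)L,(n+1)L]$, starting from zero, and let $\mathbf z^n$ be its input.

*Finite windows.* For a fixed drive, (Y) identifies the limit of the Euler scheme for $\mathbf r^n$ with the Euler scheme for Eq. (6). Because $\|G\|\lesssim1$, Gronwall's inequality controls the discretization error, and the dependence on the drive and on time, uniformly in $N$. After translation, the admissible drives on these windows form a totally bounded family in the uniform norm, with a jump only at the midpoint.

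Hence $\langle(\mathbf r^n)^2\rangle_a$ and $\langle\psi(\mathbf z^n)\rangle_a$, for any fixed bounded Lipschitz function $\psi$, converge in probability to their DMFT values. The convergence is uniform in the drive, in $n$ and in time. With high probability, the errors for $\langle(\mathbf r^n)^2\rangle_a$ and $\langle\phi(\mathbf z^n)\rangle_a$ are at most $\nu$. Together with Lemma 1, this proves the assertion on $[-L,0]$.

Lemma 1 also gives $\mathbb P(|z_a|>\varepsilon^{7/8}/4)\lesssim\exp(-c\varepsilon^{-1/4})$. Using a cutoff function $\psi$, we conclude that at most $\varepsilon^8N/2$ entries of $\mathbf z^n(t)$ exceed $\varepsilon^{7/8}/2$ in modulus. By Chebyshev's inequality, every state within $\varepsilon^6$ of $\mathbf r^n(t)$ then has a tame input under the same drive.

*Joining the windows.* Assume that $\|\mathbf r(nL)-\mathbf r^n(nL)\|\le\nu$, as is the case for $n=0$. While the distance stays below $\varepsilon^6$, Eq. (7) bounds it by $O(\varepsilon^{-2}\nu)\ll\varepsilon^6$. This bound therefore holds on all of $[nL,(n+1)L]$.

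Apply Eq. (7) on this interval to the pair $\mathbf r,\mathbf r^n$ and to the pair $\mathbf r^n,\mathbf r^{n+1}$. At time $(n+1)L$,

$$\|\mathbf r-\mathbf r^{n+1}\|\lesssim\varepsilon^{-2}e^{-\kappa L/2}\ll\nu,$$

which closes the induction.

At every time, $\mathbf r$ is thus within $O(\varepsilon^\infty)$ of a reference solution of age between $L$ and $2L$. Lemma 1 gives Eqs. (8) and (9). ∎

## Appendix C. Orbits That Remain near the Quiescent State

Let $\mathcal Z$ be the closed set of states whose forward orbit stays in $\|\mathbf r\|\le\varepsilon^{10}$. We show that every orbit from $U$ with $\limsup Z<1/2$ enters $\mathcal Z$, and that $\mathcal Z$ has measure zero. The flow maps are diffeomorphisms, so the preimages of $\mathcal Z$ at integer times also have measure zero. This gives the claim used in Sec. 5.3.

*Entry into $\mathcal Z$.* Suppose that $Z\le1/2$ from some time on. For $H=XY+\lambda X^2/2$, Eq. (12) gives

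$$H'\ge\tfrac14(X^2+Y^2)-O(\varepsilon^\infty)\ge c|H|-O(\varepsilon^\infty).$$

Since $H$ is bounded, it is eventually $O(\varepsilon^\infty)$. Integrate the first inequality over unit intervals. As $X'$ and $Y'$ are bounded, $X$ and $Y$ are eventually $O(\varepsilon^\infty)$, and so is $h$. Comparing with the zero solution in Eq. (7), we find that eventually $\|\mathbf r\|\le\varepsilon^{10}$.

*Measure of $\mathcal Z$.* Let $e_+$ and $e_-$ be unit eigenvectors of $B$ for its positive and negative eigenvalue. Both eigenvalues have modulus of order $\varepsilon$, and the two spectral projectors have norm $O(\varepsilon^{-1})$. By Fubini's theorem, it suffices to show that no two distinct points of $\mathcal Z$ differ by a multiple of $\mathbf e_+$.

Suppose that two do. Let $\mathbf d(t)$ be the difference of their orbits, and put $m_a=\langle\mathbf d\rangle_a$ and $m^*=\sup_{t\ge0}|m(t)|$. Then $0<\|\mathbf d(0)\|\le m^*<\infty$. Both inputs have norm $O(\varepsilon^{10})$ and so are tame. Eq. (7) gives $\|\mathbf d\|\lesssim\varepsilon^{-3}m^*$.

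With $b=Am$, Eq. (14) reads

$$\partial_t\mathbf d=(G-I)\mathbf d+\mathbf b-\mathbf p,\qquad\mathbf p=D(G\mathbf d+\mathbf b).$$

Since $D_{ii}\le\min\{1,|z_i|+|\tilde z_i|\}$, we have $\|\mathbf p\|\lesssim\varepsilon^{-3}m^*$ and, by the Cauchy–Schwarz inequality, $N^{-1}\sum_i|p_i|\lesssim\varepsilon^7m^*$.

For $t_0=\max(0,t-L)$,

$$G\mathbf d(t)=F(t-t_0)\mathbf d(t_0)+\int_{t_0}^tF(t-s)\big(\mathbf b(s)-\mathbf p(s)\big)\,ds .$$

The population means of the first term are $O(\varepsilon^\infty)m^*$, by Lemma 6(a) if $t_0>0$ and by Lemma 6(d) if $t_0=0$. By Lemma 6(d), the population means of the integral are at most of order

$$L\big(\nu+\varepsilon^{-1}\varepsilon^7+\nu\varepsilon^{-3}\big)m^*\lesssim\varepsilon^4m^* .$$

Consequently $\partial_tm=Bm+O(\varepsilon^4)m^*$.

The $e_-$ component of $m$ starts from zero, so it remains $O(\varepsilon^2)m^*$. The $e_+$ component is bounded for all positive times, which forces it to be $O(\varepsilon^2)m^*$ as well. Thus $m^*\lesssim\varepsilon^2m^*$, a contradiction for small $\varepsilon$. ∎
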